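# A Note on Tight Bounds for the Small-Label-First Strategy with Nonnegative Arc Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

On simple directed networks with $n$ nodes and nonnegative arc lengths, the worst-case number of node scans of Bertsekas' small-label-first strategy is shown to be $\Theta(2^{n/2})$ when successors may be examined in any order. This raises the $\Omega(2^{n/3})$ bound of Chen and Powell and supplies a matching upper bound. On some networks the strategy remains exponential with high probability after the successor lists are shuffled once at random. If instead a coin toss at each scan decides whether the list is read forward or backward, the expected time is $O(n^2|A|)$, where $A$ is the arc set. No rule for ordering the successors has a smaller worst-case order of growth.

**Key words:** Shortest Path Problem; Label Correcting Algorithm; Worst-case Complexity; Randomization

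&nbsp;

Consider a directed network $G=(N,A)$ with $n=|N|\ge 2$ nodes and an origin $s$. Write $d_{ij}$ for the length of arc $(i,j)$ and $\Gamma(i)$ for the set of successors of $i$. In this paper all lengths are nonnegative, and there are no loops or parallel arcs. A queue-based labeling algorithm computes the distances from $s$ by setting $d_s=0$, $d_i=\infty$ for $i\ne s$, and $Q=(s)$, and performing two steps as long as $Q$ is nonempty:

(a) Remove the top node $i$ of $Q$.

(b) *Scan* $i$, that is, examine the nodes $j\in\Gamma(i)$ one at a time. Whenever $d_i+d_{ij}<d_j$, lower $d_j$ to $d_i+d_{ij}$, and insert $j$ into $Q$ unless it is already there.

Inserting always at the bottom gives the $O(n|A|)$ Bellman-Ford algorithm [2]. The D'Esopo-Pape algorithm [8] uses both ends of the queue, and examples of Kershenbaum [7] and of Shier and Witzgall [9] show that it is exponential. The *Small Label First* (**SLF**) strategy of Bertsekas [3] chooses the end by one comparison:

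> An entering node goes to the top of $Q$ if $Q$ is empty or if its label does not exceed the current label of the top node. In all other cases it goes to the bottom.

This rule leaves open the order in which $\Gamma(i)$ is examined. Chen and Powell [5] show that the order matters. With the order of nonincreasing $d_{ij}$, they give a network of out-degree at most 4 that requires $\Theta(2^{n/3})$ scans. With the order of nondecreasing $d_{ij}$, which they call *shortest arc first* (**SAF**), they prove the time bound $O(n^2|A|)$. Bertsekas, Guerriero and Musmanno [4] reach $O(n|A|)$ by modifying the strategy itself. We know of no later improvement of either bound in [5] for nonnegative lengths.

Our main result determines the worst case up to a constant factor. If $M(n)$ is the largest number of scans made by **SLF**, over all networks with $n$ nodes and all orders of examination, then

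$$\sqrt2\cdot 2^{n/2}-1\;\le\; M(n)\;<\;5\cdot 2^{n/2}.$$

Section 1 proves the lower bound, with the same nonincreasing order as in [5], and Section 2 proves the upper bound. Section 3 gives a network that is exponential for almost all fixed orders. In Section 4, we show that one random bit per scan yields expected time $O(n^2|A|)$, and that no order of examination, **SAF** included, improves on this bound. Section 5 concludes. Two lemmas that trace the examples are proved in the Appendix.

## 1 An Example Requiring $2^{n/2}$ Scans

Queues are written from top to bottom. For an integer $r\ge1$, the network $G(n,r)$ has nodes $0,1,\dots,n-1$ and origin $n-1$. A node is *active* if it has the same parity as $n-1$, and *passive* otherwise. Put $R_i=3\cdot2^i$. The arcs are listed in Table 1. The network is acyclic, its lengths are positive integers, and its out-degrees are at most $2r$. Throughout this section, successors are examined in the order of nonincreasing length.

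| Arc (for each active $i\ge1$) | Range of $j$ | Length |
|---|---|---|
| $(i,i-1)$ | | $1$ |
| $(i,j)$ | $\max(0,i-2r)\le j\le i-2$ | $R_i-i+j$ |
| $(i-1,j)$ | the same range, $j$ active | $2^i-2^{j+2}+1$ |

Table 1: Arc lengths of $G(n,r)$

Table 2 follows the algorithm on $G(7,3)$. At iteration 5, node 4 is waiting with the small label 2. The successors of node 2 nevertheless go to the top, because node 3 stands in front of node 4 with a large label. Such blocking nodes already occur in [5], where they have no successors. Dense networks with geometrically growing lengths go back to [7, 9]. The new feature is that a passive node has two jobs. Node 3 blocks at iteration 5, and at iteration 10 it distributes small labels to the waiting active nodes. In the untruncated network, two extra nodes then suffice to double the work, where [5] uses three.

| iteration | nodes scanned | resulting queue | $(d_0,\dots,d_6)$ |
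|---|---|---|---|
| 1 | 6 | $(5,0,1,2,3,4)$ | $(186,187,188,189,190,1,0)$ |
| 2 | 5 | $(0,1,2,3,4)$ | $(62,187,50,189,2,1,0)$ |
| 3, 4 | 0, 1 | $(2,3,4)$ | unchanged |
| 5 | 2 | $(1,0,3,4)$ | $(60,51,50,189,2,1,0)$ |
| 6 | 1 | $(0,3,4)$ | $(52,51,50,189,2,1,0)$ |
| 7, 8 | 0, 3 | $(4)$ | unchanged |
| 9 | 4 | $(3,0,1,2)$ | $(46,47,48,3,2,1,0)$ |
| 10 | 3 | $(0,1,2)$ | $(16,47,4,3,2,1,0)$ |
| 11, 12 | 0, 1 | $(2)$ | unchanged |
| 13 | 2 | $(1,0)$ | $(14,5,4,3,2,1,0)$ |
| 14, 15 | 1, 0 | empty | $(6,5,4,3,2,1,0)$ |

Table 2: Iterations for $G(7,3)$

Define $T_i=1$ for passive $i$, and $T_i=1+\sum_{j\in\Gamma(i)}T_j$ for active $i$.

**Lemma 1.** Suppose an active node $i$ has just been removed with label $x$, leaving the queue $Q_0$. Assume that

(1) nodes $0,\dots,i-1$ are outside $Q_0$ and have labels at least $x+R_i$;

(2) $Q_0$ is empty or its top node has label at least $x+R_i$.

Then after $T_i$ scans, counting that of $i$, the queue is again $Q_0$. At that time the labels of $0,\dots,i-1$ lie strictly between $x$ and $x+R_i$, and no other label has changed.

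**Proof:** See the Appendix. □

Both the lower and the upper bound are expressed through the sequence $2,3,4,6,8,12,\dots$ defined by

$$b_0=2,\qquad b_1=3,\qquad b_{g+2}=2b_g\quad(g\ge0).$$

**Theorem 2.** If $2r\ge n-1$, the **SLF** strategy makes exactly $b_{n-1}-1\ge 2^{(n+1)/2}-1$ scans on $G(n,r)$.

**Proof:** Lemma 1, applied to the origin, shows that there are $T_{n-1}$ scans. Every active node $i$ has $\Gamma(i)=\{0,\dots,i-1\}$. Hence, for active $i\ge2$,

$$T_i-T_{i-2}=T_{i-1}+T_{i-2}=1+T_{i-2},$$

that is, $T_i+1=2(T_{i-2}+1)$. The smallest active node is either 0, with $T_0=1$, or 1, with $T_1=2$. Thus $T_i=b_i-1$ for all active $i$. Finally, $b_i\ge2^{i/2+1}$. □

Nearly the same growth occurs on sparse networks.

**Corollary 3.** Let $\rho_r$ be the positive solution of $\sum_{t=1}^r\rho^{-t}=1$. On $G(n,r)$, the **SLF** strategy makes at least $\rho_r^{(n-1)/2}$ scans. In particular, out-degree at most 4 suffices for $\Omega(1.272^n)$ scans, and $O(n\log n)$ arcs suffice for $\Omega(2^{n/2})$ scans.

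**Proof:** Note that $\rho_r<2$. For active $i\le2r$, the preceding proof gives $T_i=b_i-1\ge2^{i/2}\ge\rho_r^{i/2}$. For active $i>2r$ we have $T_i\ge\sum_{t=1}^rT_{i-2t}$, so $T_i\ge\rho_r^{i/2}$ by induction.

For $r=2$, $\rho_2=(1+\sqrt5)/2>1.272^2$. For $r\ge2$, let $\theta=2(1-2^{-r})$. Bernoulli's inequality gives $\theta^r\ge2^{r-1}$, so

$$\sum_{t=1}^r\theta^{-t}=\frac{1-\theta^{-r}}{\theta-1}\ge1,$$

and therefore $\rho_r\ge\theta$. With $r=\lceil\log_2n\rceil$ and $n\ge3$, the number of scans is at least $\bigl(2(1-1/n)\bigr)^{(n-1)/2}=\Omega(2^{n/2})$. □

Since $2^{1/3}<1.26$, the example of [5] is improved even at its own out-degree.

## 2 A matching upper bound

Now let the network be arbitrary. The order of examination is also arbitrary and may change from one scan to the next. We use two elementary facts about a single scan.

(F1) No label changes more than once during the scan.

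(F2) The label at the top of $Q$ never increases during the scan. Once a node $j$ has been inserted, at either end, the label at the top is at most $d_j$.

For a scan $u$, let $\ell(u)$ be the label of the scanned node. The *start* of $u$ is the moment just after this node is removed. Every scan but the first results from one insertion. We call $v$ a *child* of $u$ if $v$ results from an insertion at the top made during $u$. The *phase* of $u$ consists of $u$ and all its descendants, and $\sigma(u)$ denotes the number of scans in it.

The nodes waiting for a scan in the phase of $u$ always form an initial segment of $Q$. So the phase is a block of consecutive scans: first $u$, and then the phases of its children, in reverse order of insertion. Nodes that are in $Q$ at the start of $u$ stay there throughout the phase. Each scan of the phase other than $u$ uses a label assigned earlier in the phase. Since lengths are nonnegative, induction gives:

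(F3) All labels scanned or assigned in the phase of $u$ are at least $\ell(u)$.

Let $F(u)$ be the set of nodes that, at the start of $u$, are outside $Q$ and have label greater than $\ell(u)$. Put $f(u)=|F(u)|$. Let $u^+$ be the first scan after the phase of $u$. If there is none, we set $f(u^+)=0$.

**Lemma 4.** Suppose $u$ has children $c_1,\dots,c_k$, in order of time, with $k\ge1$. Then

(1) $f(c_1)\le f(u)-k$, and $f(c_i)\le f(u)-k+i-2$ for $2\le i\le k$;

(2) $f(u^+)\le f(u)$.

**Proof:** Let $v$ be a child of $u$ or the scan $u^+$, and suppose $\ell(v)\ge\ell(u)$. We first show that $F(v)\subseteq F(u)$. Take $j\in F(v)$. Labels only decrease, so $d_j>\ell(u)$ at the start of $u$. A node that was in $Q$ at the start of $u$ is, at the start of $v$, either still in $Q$ or the node being scanned. In neither case is it in $F(v)$. Hence $j\in F(u)$.

(1) Let $j_i$ be the node scanned by $c_i$. The nodes $j_1,\dots,j_k$ are distinct. They belong to $F(u)$, since $u$ lowered their labels and inserted them. By (F3), $F(c_i)\subseteq F(u)$. Moreover, $F(c_i)$ omits $j_i$, and it omits $j_{i+1},\dots,j_k$, which are in $Q$. This proves the bound for $c_1$.

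By (F1) and (F2), all of $j_1,\dots,j_k$ have labels at least $\ell(c_1)$ at the end of $u$. Between that moment and $c_i$, the label of $j_i$ can change only in the phases of $c_1,\dots,c_{i-1}$. By (F3) and induction on $i$, we get $\ell(c_i)\ge\ell(c_1)$. Thus for $i\ge2$ the set $F(c_i)$ also omits $j_1$, and $f(c_i)\le f(u)-(k-i+2)$.

(2) We may assume that $u^+$ exists, and it suffices to show $\ell(u^+)\ge\ell(u)$. There are two cases.

*Case 1:* $Q$ is empty at the start of $u$. Then the node scanned by $u^+$ received its label in the phase of $u$, and (F3) applies.

*Case 2:* $Q$ has a top node $t$ at the start of $u$. Then $u^+$ scans $t$. The first node that $u$ put at the top was compared with $t$, so $d_t\ge\ell(u)$ at that moment. By (F3), this remains true to the end of the phase. □

Part (2) is the key restriction: the value of $f$ can rise from one phase to the next only if the earlier phase consists of a single scan. To count scans, put $b_{-1}=1$ and $\delta_g=b_g-b_{g-1}$ for $g\ge0$. The sequence $\delta_0,\delta_1,\dots$ is $1,1,1,2,2,4,4,\dots$, so it is positive and nondecreasing. Also,

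$$b_{e+2}+b_{e-1}\le b_{e+3}\qquad(e\ge0).\tag{1}$$

Indeed, for $e=0,1,2$ this reads $5\le6$, $8\le8$, $11\le12$, and both sides double when $e\ge1$ is increased by 2.

**Lemma 5.** (1) If a scan $u$ has a child, then $\sigma(u)\le b_{f(u)}-\delta_{f(u^+)}$.

(2) Let $u_1,\dots,u_q$ be scans with $q\ge1$ and $u_{i+1}=u_i^+$ for $i<q$. Suppose $f(u_i)\le g+i-1$ for all $i$, where $g\ge0$ is an integer. Then

$$b_g+\sum_{i=1}^q\sigma(u_i)\le
\begin{cases}
b_{g+q}&\text{if $u_q$ has no child,}\\
b_{g+q+1}-\delta_{f(u_q^+)}&\text{otherwise.}
\end{cases}$$

**Proof:** We first prove part (2) for sequences whose members satisfy part (1). Put $P_i=b_g+\sum_{h<i}\sigma(u_h)$. We claim that for $1\le i\le q$, with $e=g+i-1$,

$$P_i\le b_{e+1}-1\qquad\text{and}\qquad P_i+b_{f(u_i)}\le b_{e+2}.\tag{2}$$

For $i=1$ this follows from $b_g<b_{g+1}$ and $2b_g=b_{g+2}$. Assume it for $i$, and write $f'=f(u_i^+)$.

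*Case 1:* $u_i$ has no child. Then

$$P_{i+1}=P_i+1\le b_{e+1}.\tag{3}$$

If $i<q$, then $f'\le e+1$. Hence $P_{i+1}\le b_{e+2}-1$ and $P_{i+1}+b_{f'}\le2b_{e+1}=b_{e+3}$.

*Case 2:* $u_i$ has a child. Then part (1) and the second inequality in (2) give

$$P_{i+1}\le P_i+b_{f(u_i)}-\delta_{f'}\le b_{e+2}-\delta_{f'}.\tag{4}$$

In particular, $P_{i+1}\le b_{e+2}-1$. By Lemma 4, $f'\le f(u_i)\le e$. So inequality (1) gives

$$P_{i+1}+b_{f'}\le b_{e+2}+b_{f'-1}\le b_{e+2}+b_{e-1}\le b_{e+3}.$$

This proves the claim. Inequalities (3) and (4) with $i=q$ are the assertion of part (2).

We now prove part (1) by induction on $\sigma(u)$, which also completes part (2). Let $c_1,\dots,c_k$ be the children of $u$, and put $f=f(u)$. The children satisfy part (1) by induction, and $c_k^+=u^+$. We show that

$$\sigma(u)\le
\begin{cases}
b_{f-1}&\text{if $c_k$ has no child,}\\
b_f-\delta_{f(u^+)}&\text{otherwise.}
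\end{cases}\tag{5}$$

Suppose $k=1$, so that $0\le f(c_1)\le f-1$. If $c_1$ has no child, then $\sigma(u)=2\le b_{f-1}$. Otherwise,

$$\sigma(u)\le1+b_{f-1}-\delta_{f(u^+)}\le b_f-\delta_{f(u^+)}.$$

Suppose $k\ge2$, and put $g=f-k$. By Lemma 4, $0\le f(c_1)\le g$, so $1+\sigma(c_1)\le b_g$ whether or not $c_1$ has a child. By Lemma 4 again, the sequence $c_2,\dots,c_k$ satisfies the hypothesis of part (2) with this $g$ and $q=k-1$. Since $g+q=f-1$, we obtain (5).

Finally, $f(u^+)\le f$ gives $b_{f-1}=b_f-\delta_f\le b_f-\delta_{f(u^+)}$. Thus (5) implies part (1). □

It remains to account for insertions at the bottom. We use the division into passes that is familiar from the Bellman-Ford algorithm and is applied to **SLF** in [5]. After the first two scans, split the computation into *rounds*. A round that begins with $q$ nodes in $Q$ consists of the next scans $u_1,\dots,u_q$ of these nodes, together with their phases. Note that $u_{i+1}=u_i^+$.

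**Lemma 6.** The rounds contain at most $\sum_{g=2}^{n-1}b_g$ scans in total. The whole computation makes at most $(n-1)(n-2)/2$ insertions at the bottom.

**Proof:** Between scans, call a node *settled* if it is outside $Q$ and its label is at most every label in $Q$. No label scanned or assigned later is below the current minimum in $Q$. Hence a settled node stays settled and belongs to no later set $F(v)$. For the same reason, a node of minimum label in $Q$ is settled after its next scan.

The origin is settled after the first scan. By (F1) and (F2), the top node then has minimum label in $Q$, so it is settled after the second scan. Every round settles at least one more node. So the numbers $U$ of unsettled nodes at the beginnings of the rounds are distinct elements of $\{1,\dots,n-2\}$.

Consider a round that begins with $U$ unsettled nodes, of which $q$ are in $Q$. The set $F(u_i)$ omits the settled nodes and the nodes scanned by $u_i,\dots,u_q$. Therefore $f(u_i)\le U-q+i-1$. By Lemma 5 with $g=U-q$, the round has at most $b_{U+1}$ scans. Summing over $U$ proves the first statement.

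A scan resulting from an insertion at the bottom is not a child of any scan. It is not the second scan, which is a child of the first. So it is one of the scans $u_i$ of some round, and $q\le U$ proves the second statement. □

**Theorem 7.** For networks with $n\ge2$ nodes and nonnegative lengths,

$$2^{(n+1)/2}-1\le M(n)<5\cdot2^{n/2}.$$

The worst-case number of basic operations of the **SLF** strategy is $\Theta(n2^{n/2})$.

**Proof:** The lower bound is Theorem 2. By Lemma 6,

$$M(n)\le2+\sum_{g=2}^{n-1}b_g<\sum_{g=0}^{n-1}b_g=b_n+b_{n+1}-5.$$

The sum $b_n+b_{n+1}$ equals $5\cdot2^{n/2}$ for even $n$, and $7\cdot2^{(n-1)/2}<5\cdot2^{n/2}$ for odd $n$.

A scan takes $O(n)$ operations. Conversely, add all missing arcs to the network of Theorem 2, each with length $R_{n-1}$. No new arc leaves the origin, and all labels are below $R_{n-1}$ after the first scan. So the new arcs never lower a label. The sequence of scans is unchanged, and each scan now examines $n-1$ arcs. □

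## 3 An example that is exponential for almost all orders

The examples in Section 1 and in [5] are analyzed under one particular order. It is natural to try to escape them by shuffling each successor list before the algorithm starts. We show that this does not give a polynomial algorithm.

The network $H_k$ has $6k+3$ nodes: an origin $s$, nodes $z$ and $v_0$, and a *level* $\{v_i,p_i,q_i,g_i,w_i,y_i\}$ for each $i=1,\dots,k$. Put $S_i=2^{i+3}-5$, so that $S_i=2S_{i-1}+5$. Table 3 gives the arcs. The network is acyclic, with positive integer lengths and out-degrees at most 3.

| Arc | Length | Arc | Length |
|---|---|---|---|
| $(s,v_k)$ | $1$ | $(s,z)$ | $S_k+1$ |
| $(v_i,p_i)$, $(p_i,q_i)$ | $1$ | $(v_i,q_i)$ | $2S_{i-1}+4$ |
| $(q_i,v_{i-1})$ | $1$ | $(p_i,g_i)$ | $2S_{i-1}+2$ |
| $(w_i,y_i)$, $(y_i,v_{i-1})$ | $1$ | $(p_i,w_i)$ | $S_{i-1}$ |

Table 3: Arc lengths of $H_k$

Fix an order for each list. Every level then has one of the five types in Table 4. Let $\gamma_i$ be the number of levels of type 1 among levels $1,\dots,i$. Let $N_i$ consist of $v_0$ and the nodes of these $i$ levels. Let $D$ be the set of all nodes designated by the last column of the table.

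| Type | Order at $v_i$ | Order at $p_i$ | Nodes of level $i$ in $D$ |
|---|---|---|---|
| 1 | $q_i$ first | $g_i$ first | none |
| 2 | $q_i$ first | $q_i$ first | $g_i,w_i$ |
| 3 | $q_i$ first | $w_i$ first | $g_i,y_i$ |
| 4 | $p_i$ first | $g_i$ before $w_i$ | $q_i$ |
| 5 | $p_i$ first | $w_i$ before $g_i$ | $q_i,g_i$ |

Table 4: Types of levels

Call a queue *regular* if it contains $z$ and all nodes behind $z$ belong to $D$. Its *front* is the part up to and including $z$. The next lemma says that a level of type 1 doubles the work below it, while every other level passes that work on.

**Lemma 8.** Suppose $v_i$ has just been removed with label $x$, leaving a regular queue whose front $B$ is disjoint from $N_i$. Suppose the top node and all nodes of $N_i\setminus\{v_i\}$ have labels at least $x+S_i$. Then the phase of this scan scans only nodes of $N_i$, scans $v_0$ exactly $2^{\gamma_i}$ times, and leaves a regular queue with front $B$.

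**Proof:** See the Appendix. □

**Theorem 9.** Let the successor lists of $H_k$ be ordered independently and uniformly at random, and then kept fixed. With probability at least $1-\exp(-k/882)$, the **SLF** strategy makes at least $2^{k/7}=2^{(n-3)/42}$ scans.

**Proof:** In either order, scanning $s$ produces the queue $(v_k,z)$ with labels $1$ and $1+S_k$. By Lemma 8, at least $2^{\gamma_k}$ scans follow. Each level has type 1 with probability $\frac12\cdot\frac13$, independently of the others, so $\gamma_k$ is binomial with parameters $k$ and $1/6$. Hoeffding's inequality [6] gives

$$\Pr[\gamma_k\le(1/6-\varepsilon)k]\le\exp(-2\varepsilon^2k)\qquad(\varepsilon>0).$$

Take $\varepsilon=1/42$. □

## 4 A polynomial strategy and its optimality

The outcome changes if the random choice is renewed at every scan. Store each successor list in any order, and use the following *random direction* (**RD**) strategy:

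> At each scan, toss an independent fair coin. Read the list from first to last on heads, and from last to first on tails.

We call the combination **SLF-RD**. Unlike **SAF**, it needs no sorting. Bannister and Eppstein [1] use a different randomization, of the order of the nodes, to gain a constant factor in the Bellman-Ford algorithm. Here the gain comes from the limit on bottom insertions in Lemma 6. As in [5, Lemma 3], we look for blocks of scans in which no node is repeated.

Call an insertion *minimal* if its label is smallest among all insertions of the same scan. Call it *leading* if it is minimal and is made at the top.

**Lemma 10.** For any order of examination, a computation with $K$ nonleading insertions makes at most $(K+1)n$ scans and $(K+1)|A|$ arc examinations.

**Proof:** Call a node in $Q$ leading if its latest insertion was leading. We claim that after each scan $u$, the leading nodes form an initial segment of $Q$ and share one label, which is at least $\ell(u)$. We use induction on the scans.

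*Case 1:* $Q$ contains a leading node at the start of $u$. By induction, the node just removed was also leading, and the common label is $\ell(u)$. The scan cannot lower this label. Every insertion at the top must then have label exactly $\ell(u)$, and so is leading.

*Case 2:* $Q$ contains no leading node at the start of $u$. By (F2), once $u$ has made a leading insertion, all its later insertions at the top are leading. By (F1), these nodes keep their common label to the end of the scan.

This proves the claim. Now cut the sequence of scans just before each scan that results from a nonleading insertion. There are $K+1$ blocks, and by the claim $\ell$ is nondecreasing within each. Successive scans of the same node have strictly decreasing labels, so no block scans a node twice. □

**Theorem 11.** On every network with nonnegative lengths, **SLF-RD** makes at most $n^3$ scans and $n^2|A|$ arc examinations in expectation.

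**Proof:** Condition on the computation before a given scan. By (F1), the set of nodes that this scan inserts, and their new labels, do not depend on the coin. If the set is nonempty, fix a node $j^*$ of smallest new label in it. Any inserted node $j$ with a larger new label is examined after $j^*$ with probability $1/2$, and in that event it goes to the bottom by (F2). So the expected number of nonminimal insertions at the top is at most the expected number of insertions at the bottom.

Sum over the scans, whose number is bounded by Theorem 7. Then $E[K]$ is at most twice the expected number of bottom insertions. Lemma 6 gives $E[K]+1\le(n-1)(n-2)+1\le n^2$, and Lemma 10 completes the proof. □

Under **SAF**, every insertion at the top is minimal. Lemmas 6 and 10 therefore also recover the $O(n^2|A|)$ bound of [5]. We next show that this bound is tight, and that no other order can improve it.

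**Theorem 12.** For all $n\ge52$ and $n\le m\le n^2$, there is a network with $n$ nodes, at most $m$ arcs and positive integer lengths on which **SLF** makes $\Omega(n^3)$ scans and $\Omega(n^2m)$ arc examinations, whatever order of examination is chosen at each scan.

**Proof:** Let $k=\lfloor n/26\rfloor$ and $L=7k^2$. Take the $10k+2$ nodes

$$z_0,\dots,z_{5k};\quad p_1,\dots,p_{2k};\quad h;\quad a_1,\dots,a_k;\quad g_1,\dots,g_k;\quad c_1,\dots,c_k,$$

and add isolated nodes to reach $n$. The origin is $z_0$. Table 5 lists $13k-2$ arcs, with $i$ and $t$ ranging over $1,\dots,k$.

| Arc | Length | Arc | Length |
|---|---|---|---|
| $(z_0,z_1)$ | $1$ | $(z_{5t-4},p_1)$ | $L-kt-5t+5$ |
| $(z_0,z_5)$ | $5$ | $(z_{5t-3},h)$ | $2L-kt-5t+3$ |
| $(z_j,z_{j+1})$, $5t-4\le j\le5t-2$ | $1$ | $(p_{2i-1},a_i)$ | $2L-3i+1$ |
| $(z_{5t-2},z_{5t+1})$, $t<k$ | $3$ | $(p_{2i},g_i)$ | $3L-2i$ |
| $(z_{5t-1},z_{5t+5})$, $t<k$ | $6$ | $(a_i,c_1)$ | $1$ |
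| $(p_j,p_{j+1})$, $1\le j<2k$ | $1$ | $(c_j,c_{j+1})$, $1\le j<k$ | $1$ |

Table 5: Arc lengths for Theorem 12

Let $Z_t=(z_{5t-4},z_{5t})$, where $z_j$ has label $j$. Let $W_t=(a_1,g_1,\dots,a_k,g_k)$ with labels $d_{a_i}=3L-kt-i$ and $d_{g_i}=4L-kt$. Let $Z_{k+1}$ and $W_0$ be empty. In either order, the first scan produces $Z_1$.

We show that for $t=1,\dots,k$ the queue passes from $(Z_t,W_{t-1})$ to $(Z_{t+1},W_t)$ in three steps. Each scan in these steps inserts at most one node with label below that of the top node, and at most one with label above it. It changes no other label. The outcome is therefore independent of the order.

*Step 1.* The nodes $z_{5t-4},\dots,z_{5t-1}$ are scanned in turn, ahead of $z_{5t}$, since their labels are below $5t$. They append $p_1$ with label $L-kt+1$, then $h$ with label $2L-kt$, and then $Z_{t+1}$. All these labels exceed $5t$. After $z_{5t}$ is scanned, the queue is $(W_{t-1},p_1,h,Z_{t+1})$.

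*Step 2.* If $t>1$, the block $W_\tau$ with $\tau=t-1$ is processed. Scanning $a_i$ starts a traversal of $c_1,\dots,c_k$, in which $c_j$ receives the label $3L-(k\tau+i)+j$. This is an improvement, since $k\tau+i$ increases from one traversal to the next. It is also below the label of $g_i$, so the whole path is scanned before $g_i$. The queue becomes $(p_1,h,Z_{t+1})$.

*Step 3.* The nodes $p_1,\dots,p_{2k}$ are scanned in turn, with labels $L-kt+j<d_h$. They append $W_t$, whose labels exceed $d_h$. After $h$ is scanned, the queue is $(Z_{t+1},W_t)$.

All the insertions in Steps 1 and 3 do take place. Each node concerned is outside $Q$, and its previous label is either infinite or larger by $k$. At the end, $W_k$ is processed as in Step 2. Thus the path $c_1,\dots,c_k$ is traversed $k^2$ times, which gives $k^3$ scans.

Finally, add $\mu=\min\{\lfloor m/2\rfloor,\binom k2\}$ arcs $(c_j,c_i)$ with $i<j$, each of length 1. They never lower a label, because $d_{c_i}<d_{c_j}$ whenever $c_j$ is scanned. The network has at most $13k+m/2\le m$ arcs. Since $m\le n^2$, we have $\mu=\Omega(m)$, and each new arc is examined $k^2$ times. □

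## 5 Conclusion

For simple networks with nonnegative lengths, both extremes of the **SLF** strategy are now known up to constant factors. The worst order of examination leads to $\Theta(2^{n/2})$ scans in the worst case. The best order leads to $\Theta(n^3)$ scans and, for $|A|\ge n$, to $\Theta(n^2|A|)$ time. The latter bounds are attained by **SAF** and, in expectation, by **RD**, but not by a single initial shuffle.

The exact value of $M(n)$ remains open, as does the largest exponential rate possible under a random fixed order. Our exponential examples use lengths with $\Theta(n)$ bits, so they do not conflict with the good performance reported in [3, 4]. We have not tested **SLF-RD** computationally.

## Appendix

**Proof of Lemma 1:** We use induction on the active node $i$. The case $i=0$ is immediate. Let $i\ge1$, and put $a=\max(0,i-2r)$ and $y=x+R_i-i$.

The scan of $i$ examines $i-2,i-3,\dots,a$ and then $i-1$. It gives the label $y+j$ to each $j$ with $a\le j\le i-2$, and the label $x+1$ to $i-1$. These labels are below $x+R_i$ and decrease in the order of examination. By hypotheses (1) and (2), all these nodes go to the top, and the queue becomes

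$$(i-1,a,a+1,\dots,i-2,Q_0).$$

Next, the scan of $i-1$ lowers the label of each active $j$ with $a\le j\le i-2$ to

$$x_j=x+2+2^i-2^{j+2},$$

and inserts nothing. These values satisfy

$$x_j+R_j=x+2+2^i-2^j\le y,\qquad\text{and}\qquad x_j+R_j=x_{j-2}\ \text{ if }j-2\ge a.\tag{6}$$

We claim that the nodes $j=a,\dots,i-2$ are now removed in turn. More precisely, node $j$ accounts for $T_j$ scans, which change only labels of nodes below $j$ and leave the queue $(j+1,\dots,i-2,Q_0)$. Suppose this holds for the nodes before $j$. Then $j,\dots,i-2$ still have the labels just described, and no node below $j$ is in the queue.

*Case 1:* $j$ is active, so its label is $x_j$. If $j$ is the first active node of the range, all nodes below $j$ have labels at least $y$. Otherwise, $j-1$ has label at least $y$. Moreover, the lemma applied to $j-2$ left the labels of $0,\dots,j-2$ at least $x_{j-2}$, and the scan of $j-1$ cannot take them below this value. In both situations, (6) gives hypothesis (1) for $j$.

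The top node, if there is one, is either the passive node $j+1$ or the top node of $Q_0$. Its label is at least $y$, so (6) also gives hypothesis (2). The induction assumption applies to $j$ and proves the claim.

*Case 2:* $j$ is passive. If $j=a$, then $j=0$, because $i-2r$ has the active parity. In that case $j$ has no successors. If $j>a$, the lemma has just been applied to $j-1$. So all nodes below $j$ have labels less than $x_{j-1}+R_{j-1}\le y\le d_j$. In both situations the scan changes nothing, in agreement with $T_j=1$.

The queue therefore returns to $Q_0$ after $2+\sum_{j=a}^{i-2}T_j=T_i$ scans, and only labels of nodes below $i$ have changed. All labels assigned exceed $x$, since lengths are positive. Nodes $a,\dots,i-1$ have had labels below $x+R_i$ since the scan of $i$. If there are nodes below $a$, the lemma applied to $i-2$ leaves their labels below $x_{i-2}+R_{i-2}\le y$. □

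**Proof of Lemma 8:** We use induction on $i$. For $i=0$ the phase is a single scan of $v_0$. Let $i\ge1$ and $S=S_{i-1}\ge3$, and omit the subscript $i$ from $p,q,g,w,y$.

No arc leaves $N_i$, so the labels in $B$ do not change. The labels offered by the nodes of level $i$ will be

$$d_p=x+1,\quad d_w=x+S+1,\quad d_y=x+S+2,\quad d_g=x+2S+3,$$

together with the following. Node $q$ is offered $x+2S+4$ by $v_i$ and then $x+2$ by $p$. Node $v_{i-1}$ is offered $x+S+3$ by $y$, and $x+3$ by $q$. All these values are below $x+S_i$, and hence below the label of the top node of $B$.

Nodes of $N_i\setminus D$ are initially outside the queue. A node of $D$ may already be behind $z$. We say that a node is *parked* if it goes to the bottom or is already behind $z$. Either way the front is unaffected.

*Type 1.* Scanning $v_i$ gives the front $(p,q,B)$. Node $p$ first puts $g$ at the top, since $q$ still has label $x+2S+4$. In either order of its remaining arcs, it then puts $w$ at the top and lowers $d_q$. The front is $(w,g,q,B)$.

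Scanning $w$ and then $y$ gives $(v_{i-1},g,q,B)$, where $v_{i-1}$ has label $x'=x+S+3$. Since $d_g=x'+S$, the induction assumption applies. That phase scans $v_0$ exactly $2^{\gamma_{i-1}}$ times and leaves a regular queue with front $(g,q,B)$. By (F3), all labels in $N_{i-1}$ are still at least $x'=(x+3)+S$.

Now $g$ is scanned without effect, and $q$ puts $v_{i-1}$ on top of $B$ with label $x+3$. The induction assumption applies a second time.

*Type 2.* Scanning $v_i$ gives $(p,q,B)$. Node $p$ first lowers the label of the top node $q$ to $x+2$, so $g$ and $w$ are parked. Then $q$ puts $v_{i-1}$ on top of $B$ with label $x+3$.

*Type 3.* Scanning $v_i$ gives $(p,q,B)$. Node $p$ first puts $w$ at the top, and then parks $g$ and lowers $d_q$. When $w$ is scanned, the top node $q$ has label $x+2$, so $y$ is parked. Then $q$ puts $v_{i-1}$ on top of $B$ with label $x+3$.

*Types 4 and 5.* Scanning $v_i$ puts $p$ at the top and parks $q$. In type 4, scanning $p$ gives the front $(w,g,B)$. In type 5, it gives $(w,B)$ and parks $g$. The scans of $w$ and $y$ then bring $v_{i-1}$ to the top with label $x+S+3$. The next node in the queue has label at least $x+2S+3$.

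In types 2 to 5, the induction assumption applies exactly once to $v_{i-1}$. The front then returns to $B$, after one further scan of $g$ in type 4. Only nodes of $D$ were parked, so the queue remains regular. The number of scans of $v_0$ is $2\cdot2^{\gamma_{i-1}}$ in type 1 and $2^{\gamma_{i-1}}$ otherwise, which equals $2^{\gamma_i}$ in all cases. □
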